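\documentclass{amsart}
\usepackage{amsmath,amssymb,tikz}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\crl}{curl}
\DeclareMathOperator{\rot}{rot}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\bad}{\mathcal{T}_{h,\epsilon}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\lip}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Sharp limits of nodal auxiliary space preconditioners]
{Sharp Limits of Nodal Auxiliary Space Preconditioners for Mixed Virtual Elements with Thin Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

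\begin{abstract}
We determine how far the preconditioners of Boon and Nilsson for lowest order edge and facet virtual elements can be improved when facets may be thin. We consider meshes of a cube by convex, shape-regular polyhedra with boundedly many edges, all of length comparable to $h$, and with facet aspect ratio $\alpha$. For the stabilized inner products and natural boundary conditions, we construct meshes on which every additive Hiptmair--Xu preconditioner, built from one scalar nodal solver and a smoother on boundedly overlapping patches of diameter $\rho h$, has condition number at least of order
$1+\min\{\sqrt{\alpha}/\rho,(\rho h)^{-2}\}$.
The solver and the smoother are otherwise arbitrary. An explicit choice satisfies the matching upper bound on every mesh in the class. For the exact inner products, the lower bound holds with $\log\alpha$ in place of $\alpha$. In the stabilized case, replacing the nodal virtual vector fields by trilinear fields on a Cartesian grid gives a bound independent of $\alpha$ and $h$.
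\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Virtual Element Method (VEM) provides conforming subspaces of $H^1$, $H^{\crl}$ and $H^{\dive}$ on polyhedral grids \cite{BBDMR,BM}. Such grids can degenerate in a way that tetrahedral grids cannot: a well-shaped polyhedron may have an arbitrarily thin facet, even if all of its edges are long.

Boon and Nilsson \cite{BN} extended the auxiliary space preconditioner of Hiptmair and Xu \cite{HX,Xu} to the edge and facet virtual elements of lowest order. Their preconditioner combines a diagonal smoother with scalar solves on the nodal virtual element space of the same mesh. They prove a uniform bound when every element, facet and edge is well shaped. In two-dimensional experiments they also observe robustness for very large aspect ratios, and they suggest that the mesh assumptions may be weakened. Our objective is to find out exactly what happens when the assumption on the facet areas is removed.

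A failure of one particular smoother would say little, since larger blocks or another nodal stabilization might cure it. We therefore bound the condition number from below for all local smoothers and all scalar nodal solvers at once. Let $\alpha$ be the largest value of $h^2/|F|$ over the facets $F$, and let the smoother act on patches of diameter $\rho h$. For the stabilized inner products, the best condition number that can be guaranteed over the meshes of Assumption~\ref{ass:mesh} is of order
\begin{align}\label{eq:Theta}
\Theta(\alpha):=1+\min\left\{\frac{\sqrt\alpha}{\rho},\ \frac1{(\rho h)^2}\right\}.
\end{align}
In particular, for patches of a fixed number of elements and $\alpha\ge h^{-4}$, the condition number can be of order $h^{-2}$ although every element is shape-regular.

The results concern the unit cube, natural boundary conditions, and the additive preconditioners of Definition~\ref{def:class}. This class contains the additive preconditioners of \cite{BN}. It does not contain auxiliary solvers that couple the three vector components, such as the coupled variational solver in \cite{KV}.

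The geometric mechanism has a known ancestor. Ku\v{c}era \cite{Ku}, generalizing the example of Babu\v{s}ka and Aziz \cite{BA,Os}, showed that a band of flat triangles forces a piecewise linear function to be almost affine along the band; see also \cite{TFEM}. Those works concern approximation on degenerate elements. We place such bands among the facets of well-shaped convex elements, and show that they constrain any nodal solver through the transfer operator.

The virtual element estimates of \cite{BM,BS} assume shape-regular facets, although \cite{BS} allows them to be small. Cao, Chen and Guo \cite{CCG} combine the Hiptmair--Xu preconditioner with a block smoother, under a maximum angle condition on the triangulated facets, and observe robustness numerically. Barnafi, Dassi and Scacchi \cite{BDS} report difficulties with an auxiliary space solver on distorted polyhedral meshes. We know of no earlier lower bound for these virtual element preconditioners, and of no upper bound that is explicit in the facet aspect ratio.

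We prove the following results.
\begin{itemize}
\item There are meshes that satisfy all hypotheses of \cite{BN} except $|F|\eqsim h^2$ and on which every preconditioner in the class has condition number $\gtrsim\Theta(\alpha)$ for the stabilized inner products, and $\gtrsim\Theta(\log\alpha)$ for the exact ones (Theorem~\ref{thm:lower}).
\item For the stabilized inner products, an explicit member of the class has condition number $\lesssim\Theta(\alpha)$ on every mesh satisfying Assumption~\ref{ass:mesh} (Theorem~\ref{thm:upper}).
\item In the same setting, trilinear vector fields on a Cartesian grid give a uniformly bounded condition number (Theorem~\ref{thm:robust}). The loss is therefore caused by the choice of auxiliary space.
\end{itemize}
As a by-product, Theorem~\ref{thm:2D} shows that the robustness observed in the planar experiments of \cite{BN} does not extend to all convex polygonal meshes, whatever local smoother is used.

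Section~\ref{sec:prelim} fixes the spaces, the norms and the class of preconditioners. Section~\ref{sec:lock} constructs the meshes, together with a residual that neither the smoother nor the nodal space can resolve. Section~\ref{sec:decomp} derives a regular decomposition in the presence of thin facets. The condition number estimates follow in Section~\ref{sec:aux}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

Let $\Omega=(0,1)^3$. We write $\|\cdot\|_D$, $\|\cdot\|_{1,D}$ and $|\cdot|_{1,D}$ for the $L^2$ norm, the $H^1$ norm and the $H^1$ seminorm on $D$, and omit $D=\Omega$. The centroid of $D$ is $c_D$, and $x_D:=x-c_D$.

\subsection{Meshes and continuous function spaces}

Elements, facets and edges are closed sets, denoted by $K$, $F$ and $E$.

\begin{assumption}\label{ass:mesh}
The mesh $\mesh$ is a face-to-face tessellation of $\Omega$ by convex polyhedra, and for some $0<h\le1$:
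\begin{enumerate}
\item every element has diameter $\eqsim h$ and volume $\eqsim h^3$;
\item every edge has length $\eqsim h$, and the number of edges per element is bounded.
\end{enumerate}
\end{assumption}

No lower bound on the facet areas is assumed. We set
\[
\alpha:=\max\Big\{1,\ \max_F h^2/|F|\Big\}.
\]
The constants hidden in $\lesssim$, $\eqsim$ and $O(\cdot)$ depend only on the constants in Assumption~\ref{ass:mesh} and Definition~\ref{def:patch}. They never depend on $h$, $\alpha$ or $\rho$.

Each element contains a ball of radius $\eqsim h$ and is a uniformly bi-Lipschitz image of that ball. Hence the scaled Poincar\'e inequality holds uniformly, as do the Sobolev and trace inequalities
\begin{align}
h^{1/2}\|q\|_{\partial K}+h^{1/2}\|q\|_{L^3(K)}&\lesssim\|q\|_K+h|q|_{1,K},\label{eq:trace}\\
\|q\|_{\partial K}&\lesssim\|\grad q\|_{L^{3/2}(K)}\qquad\text{if }\textstyle\int_Kq=0.\label{eq:trace32}
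\end{align}
We use two further known results.

\begin{lemma}[{Vector potentials \cite[Thms.~2.17, 3.12]{ABDG}}]\label{lem:potential}
On a bounded convex domain $D$, every divergence-free $w\in[L^2(D)]^3$ equals $\crl\Phi$ for some $\Phi\in[H^1(D)]^3$ with zero mean and $|\Phi|_{1,D}\le\|w\|_D$.
\end{lemma}

Let $X:=\{\psi\in[H^1(\Omega)]^3:\crl\psi\in[L^3(\Omega)]^3\}$. Smooth fields are dense in $X$, by dilation and mollification.

\begin{lemma}[Edge integrals]\label{lem:edge}
For each edge $E\subset K$, the integral $\int_E\psi\cdot t$ extends continuously from smooth fields to $X$, and
\[
h^{1/2}\Big|\int_E\psi\cdot t\Big|\lesssim\|\psi\|_K+h|\psi|_{1,K}+h^{3/2}\|\crl\psi\|_{L^3(K)}.
\]
\end{lemma}
\begin{proof}
By \cite[Lem.~4.7]{ABDG}, the edge integrals on a reference tetrahedron are bounded, for $p>2$, by the $L^p$ norms of $\psi$, of $\crl\psi$ and of the tangential trace. For $p=3$, the first and last are bounded by the $H^1$ norm. The edge $E$ and two suitable points of the inscribed ball span a shape-regular tetrahedron in $K$, and we scale to it.
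\end{proof}

\subsection{Virtual element spaces of lowest order}

Let $V_h^0,\dots,V_h^3$ be the nodal, edge, facet and piecewise constant spaces of \cite{BN}, see also \cite{BBDMR,BM}. We impose no boundary conditions and keep the constants in $V_h^0$. A function $v\in V_h^k$ has one degree of freedom $v_\sigma$ for each $k$-dimensional mesh entity $\sigma$, namely its nodal value, $\int_Ev\cdot t$, $\int_Fv\cdot n$ or $\int_Kv$. The interpolant with these degrees of freedom is $\Pi_h^k$. We need the following defining properties.
\begin{itemize}
\item The space $V_h^0$ contains the affine functions. Each $\phi\in V_h^0$ is linear on edges and satisfies $\int_F\grad_F\phi\cdot x_F=0$ on facets.
\item Each $u\in V_h^1$ is divergence-free in every element, and $u\cdot t$ is constant on every edge. Its tangential trace on $F$ is determined by the degrees of freedom on $\partial F$, has constant $\rot_F$, and satisfies $\int_Fu\cdot x_F=0$. On triangles and rectangles it is a lowest order N\'ed\'elec function.
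\item Each $v\in V_h^2$ has constant divergence and curl in every element and constant normal component on every facet. Moreover, $\int_Kv\cdot(y\times x_K)=0$ for all $y\in\RR^3$.
\end{itemize}
The differentials $\grad$, $\crl$ and $\dive$, all denoted by $d$, map $V_h^k$ to $V_h^{k+1}$. By Stokes' theorem, they act on the degrees of freedom as the coboundary operators of the mesh. Thus, for $k\in\{1,2\}$, every $v\in V_h^k$ with $dv=0$ lies in $dV_h^{k-1}$.

\subsection{Model problems}

The stabilized norms are given by $\|v\|_h^2:=\sum_K\|v\|_{h,K}^2$, where
\[
\|v\|_{h,K}^2:=
\begin{cases}
h\sum_{E\subset K}v_E^2,&k=1,\\
h\sum_{F\subset K}v_F^2/|F|=h\|v\cdot n\|_{\partial K}^2,&k=2,\\
\|v\|_K^2,&k=3.
\end{cases}
\]
For $k=1,2$, these are equivalent to the stabilization terms of \cite{BM,BN}. We precondition the symmetric operator $A:V_h^k\to(V_h^k)'$, $k\in\{1,2\}$, defined by
\[
\langle Av,v\rangle=\|v\|_A^2:=\|v\|_*^2+\|dv\|_*^2 .
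\]
There are two cases, each with its own parameter $\Lambda$:
\begin{align*}
\text{the \emph{stabilized} case:}&\quad\|\cdot\|_*=\|\cdot\|_h,\quad\Lambda:=\alpha;\\
\text{the \emph{exact} case:}&\quad\|\cdot\|_*=\|\cdot\|,\quad\ \ \Lambda:=\log\alpha.
\end{align*}
The theory of \cite{BN} is stated for the exact case. The stabilized case describes the matrices that are assembled, as the next remark shows.

\begin{remark}[Assembled mass matrices]
Let $\bar v$ be the mean of $v$ on $K$. The usual form $\|\bar v\|_K^2+\|v-\bar v\|_{h,K}^2$ is equivalent to $\|v\|_{h,K}^2$, uniformly in $\alpha$. Since $\|\bar v\|_{h,K}\lesssim\|\bar v\|_K$, it suffices to check that $\|\bar v\|_K\lesssim\|v\|_{h,K}$. For $k=2$, this follows from $\int_Kv=\int_{\partial K}(v\cdot n)x_K$. For $k=1$ and a unit vector $y$, integration by parts gives
\[
2\int_Kv\cdot y=\sum_{F\subset K}\int_Fv\cdot\big(n\times(y\times x_K)\big).
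\]
On $F$, the last factor is a multiple of $x_F$ plus a tangential constant of size $O(h)$. That constant is the rotated gradient of a linear function $q$ with zero mean and $|q|\lesssim h^2$. The facet integral is therefore $\pm\int_{\partial F}q\,v\cdot t$, and $|\int_Kv|\lesssim h^2\sum_{E\subset K}|v_E|$.
\end{remark}

\subsection{The class of preconditioners}

For a unit vector $e$, define the transfer operator $\pi_e^k:V_h^0\to V_h^k$ by $\pi_e^k\phi:=\Pi_h^k(\phi e)$. For an edge $E$ from $a$ to $b$, and a facet $F$ with outward conormal $n_{\partial F}$, we have
\begin{align}\label{eq:transfer}
(\pi_e^1\phi)_E&=\frac{\phi(a)+\phi(b)}2\,e\cdot(b-a),&
(\pi_e^2\phi)_F&=\frac{e\cdot n}2\int_{\partial F}\phi\;x_F\cdot n_{\partial F}.
\end{align}
Here we used $2\int_F\phi=\int_{\partial F}\phi\,x_F\cdot n_{\partial F}$. In particular, the mean of $\phi$ over an edge or a facet is a convex combination of its values at the vertices.

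\begin{definition}[Local smoothers]\label{def:patch}
Let $1\le\rho\le1/h$. \emph{Patches of size $\rho$} are sets $\omega_i\subset\overline\Omega$ of diameter $\lesssim\rho h$ such that each point lies in boundedly many of them. Let
\[
V_i^k:=\{v\in V_h^k:v_\sigma=0\text{ unless }\sigma\subset\omega_i\}.
\]
A \emph{smoother of size $\rho$} is a sum $R^k=\sum_iR_i^k$ of symmetric positive semidefinite operators $R_i^k:(V_h^k)'\to V_h^k$ with range in $V_i^k$.
\end{definition}

\begin{definition}[Nodal preconditioners]\label{def:class}
Let $R^1,R^2$ be smoothers of size $\rho$, and let $T,T_0:(V_h^0)'\to V_h^0$ be any symmetric positive semidefinite operators. Set
\[
Q^k:=\sum_e\pi_e^k\,T\,(\pi_e^k)^*,
\]
where $e$ runs through an orthonormal basis of $\RR^3$. A \emph{nodal preconditioner of size $\rho$} is a positive definite operator of the form
\begin{align}\label{eq:B}
B=\begin{cases}
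R^1+Q^1+\grad\,T_0\grad^*,&k=1,\\
R^2+Q^2+\crl\,(R^1+Q^1)\crl^*,&k=2.
\end{cases}
\end{align}
\end{definition}

Since $\pi_e^k$ is linear in $e$, the operator $Q^k$ does not depend on the basis. The additive preconditioners of \cite{BN} have diagonal smoothers, so that $\rho=1$, and $T$ is the inverse of the $H^1$ inner product. The definition also admits block smoothers, any nodal stabilization, inexact nodal solvers, and weights that depend on $h$ and $\alpha$. We write $\kappa(BA):=\lambda_{\max}(BA)/\lambda_{\min}(BA)$.

\section{Locking of the auxiliary nodal space}\label{sec:lock}

In this section we construct meshes with long bands of thin facets. The curl of $\pi_e^1\phi$ on these facets measures second differences of $\phi$. This leads to a residual that oscillates too quickly for the nodal space and too slowly for the smoother.

\subsection{A perturbed brick wall}

Let $h=1/N$ for an integer $N\ge2$, and let $0<\epsilon\le1/8$. For $0\le i,j,l\le N$, set
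\[
\xi_{ijl}:=h\,(i,\ j+\eta_{ij},\ l),\qquad
\eta_{ij}:=\begin{cases}(-1)^{i+j}\epsilon,&0<j<N,\\0,&j\in\{0,N\}.\end{cases}
\]
We call the $x_3$-direction vertical. The \emph{wall} $\Sigma_j$ is the union over $i$ and $l$ of the rectangles with vertices $\xi_{ijl}$, $\xi_{i+1,j,l}$, $\xi_{i+1,j,l+1}$, $\xi_{i,j,l+1}$. For $0<j<N$, we call these rectangles \emph{wall facets} and their vertices \emph{wall nodes}. The \emph{caps} are the horizontal triangles
\[
C_{ijl}:=\operatorname{conv}\{\xi_{i-1,j,l},\,\xi_{ijl},\,\xi_{i+1,j,l}\},\qquad0<i,j<N,\quad0\le l\le N.
\]
Each has base $2h$ and height $2\epsilon h$. The mesh $\bad$ is built in three steps; see Figure~\ref{fig:mesh}.
\begin{enumerate}
\item Cut the region between $\Sigma_j$ and $\Sigma_{j+1}$ by the planes $x_1=ih$ with $i+j$ even, and by all planes $x_3=lh$. The pieces of length $h$ in $x_1$ touch $\partial\Omega$. They are prisms over trapezoids, and we keep them as elements. The pieces of length $2h$ are called \emph{bricks}.
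\item The two ends of a brick span a rectangular box. The rest of the brick consists of thin vertical prisms over caps, one at each adjacent interior wall. Split the box into six pyramids with apex at its center.
\item Merge each thin prism with the pyramid whose base it shares. The merged sets and the remaining pyramids are the other elements.
\end{enumerate}

\begin{figure}[htb]
\begin{tikzpicture}[scale=1.3]
\def\e{0.1}
\foreach \j in {0,1,2}{
 \foreach \i in {1,...,5}{
  \pgfmathsetmacro\s{\e*(1-2*mod(\i+\j,2))}
  \filldraw[fill=gray!40] ({\i-1},{\j-(\s)})--({\i},{\j+(\s)})--({\i+1},{\j-(\s)})--cycle;}}
\foreach \i in {0,2,4,6}{\draw (\i,\e)--(\i,{1-\e});}
\foreach \i in {1,3,5}{\draw (\i,{1+\e})--(\i,{2-\e});}
\end{tikzpicture}
\caption{Some facets of $\bad$ in a plane $x_3=lh$. The caps are shaded, and the walls stand on the zigzag lines.}
\label{fig:mesh}
\end{figure}

\begin{lemma}[Mesh regularity]\label{lem:mesh}
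The mesh $\bad$ satisfies Assumption~\ref{ass:mesh} with absolute constants. Its elements and facets have no flat angles, all facets other than the caps have area $\eqsim h^2$, and $\alpha=1/(2\epsilon)$.
\end{lemma}
\begin{proof}
In local coordinates with unit $h$, a box is $[-1,1]\times[0,b]\times[0,1]$ with $3/4\le b\le1$. Up to reflection, a merged element is the set
\[
0\le x_3\le1,\qquad-2\epsilon(1-|x_1|)\le x_2\le b\min\left\{\tfrac12(1-|x_1|),\ x_3,\ 1-x_3\right\}.
\]
The lower bound for $x_2$ is convex and the upper bound is concave, so the set is convex. Its eight facets lie in distinct planes: two caps, two wall facets, and the four lateral triangles of the pyramid. It contains the pyramid, and its edges are edges of the pyramid or of a wall facet. This gives the claims on volumes and lengths, which are clear for the other elements.

Every interior facet is a wall facet, an end of a brick, a lateral triangle, or a horizontal rectangle, trapezoid or cap. In each case it is a whole facet of both adjacent elements. The caps have area $2\epsilon h^2\le h^2/4$, and the other facets have area at least $h^2/4$.
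\end{proof}

Thus every $\alpha\ge4$ occurs, and the area of the caps is the only quantity in the mesh assumption of \cite{BN} that degenerates as $\epsilon\to0$.

\subsection{Useful inequalities on the brick wall}

The next lemma lets us treat the exact and stabilized cases together.

\begin{lemma}[Norm estimates]\label{lem:norms}
On $\bad$, every $v\in V_h^2$ satisfies
\begin{align}\label{eq:normfacet}
\sum_{\text{wall facets }F}v_F^2+\Lambda\sum_{\text{caps }C}v_C^2\lesssim h\|v\|_*^2,\qquad\|v\|_*\lesssim\|v\|_h.
\end{align}
If $u\in V_h^1$ has $u_E=0$ on all horizontal edges, then
\begin{align}\label{eq:normedge}
\|u\|_*\lesssim\|u\|_h+h\|\crl u\|_h.
\end{align}
\end{lemma}
\begin{proof}
The stabilized case is immediate. For the exact case, we fix an element $K$ and proceed in four steps. The last two adapt arguments of the kind used in \cite{BM}. Since $\dive v$ and $\crl v$ are constant, testing them with a bump function on the inscribed ball gives
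\begin{align}\label{eq:inverse}
\|\dive v\|_K+\|\crl v\|_K\lesssim h^{-1}\|v\|_K.
\end{align}

(1) Let $F\subset K$ be a facet other than a cap. There is a shape-regular tetrahedron in $K$ of size $\eqsim h$ with its base in $F$. Let $q$ be the cubic bubble of that base, extended by zero and scaled so that $\int_Fq=|F|$. Then \eqref{eq:inverse} gives
\begin{align}\label{eq:thick}
|v_F|=\Big|\int_Kv\cdot\grad q+q\dive v\Big|\lesssim h^{1/2}\|v\|_K.
\end{align}

(2) Let $C\subset K$ be a cap, and let $r$ be the distance to the line through its longest edge. Set
\[
q:=\min\{1,\ \Lambda^{-1}\log_+(h/r)\}.
\]
On $C$ we have $r\le2\epsilon h=h/\alpha$, so $q=1$. On the other cap of $K$ we have $r\ge h$, so $q=0$. Cylindrical coordinates give $|q|_{1,K}^2\lesssim h/\Lambda$ and $\int_Kq\lesssim h^3/\Lambda$. On any plane, $r$ is at least the distance to some line in that plane. Hence $\int_Fq\lesssim h^2/\Lambda$ for each facet $F$. Green's formula, \eqref{eq:inverse} and \eqref{eq:thick} now yield
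\[
|v_C|\le\Big|\int_Kv\cdot\grad q+q\dive v\Big|+\sum_{F\subset K\text{ not a cap}}\frac{|v_F|}{|F|}\int_Fq
\lesssim(h/\Lambda)^{1/2}\|v\|_K.
\]
Summing over the elements proves the first bound in \eqref{eq:normfacet}.

(3) Write $v=\grad\theta+\frac12(\crl v)\times x_K$ with $\int_K\theta=0$. By \eqref{eq:inverse}, $|\theta|_{1,K}\lesssim\|v\|_K$. The second summand is orthogonal to $v$ by the definition of $V_h^2$, and $\dive v$ is constant. Therefore
\[
\|v\|_K^2=\int_{\partial K}(v\cdot n)\,\theta\lesssim h^{1/2}\|v\cdot n\|_{\partial K}\|v\|_K,
\]
which is the second bound in \eqref{eq:normfacet}.

(4) Write $u=\crl\Phi$ on $K$ by Lemma~\ref{lem:potential}. Integration by parts and \eqref{eq:trace} give
\[
\|u\|_K^2=\int_Ku\cdot\crl\Phi\lesssim\big(h\|\crl u\|_K+h^{1/2}\|u\times n\|_{\partial K}\big)\|u\|_K.
\]
The tangential trace vanishes on the horizontal facets. The other facets are shape-regular triangles and rectangles, on which $\|u\times n\|_F^2\lesssim\sum_{E\subset F}u_E^2$. Step (3), applied to $\crl u$, completes the proof.
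\end{proof}

\subsection{Second differences along the caps}

Let $M$ be a positive even integer and $H:=Mh$. For a function $g$, set
\[
\delta_H^2g(x):=g(x_1+H,x_2,x_3)-2g(x)+g(x_1-H,x_2,x_3).
\]
The following estimate is the counterpart, for the transfer operator, of the band estimates in \cite{Ku}.

\begin{lemma}[Locking]\label{lem:lock}
Let $e$ be a unit vector whose first component satisfies $|e_1|\ge1/2$. For all $\phi\in V_h^0$,
\[
\sum_\xi|\delta_H^2\phi(\xi)|^2\lesssim\frac{M^4}{h^2}\sum_{\text{caps }C}(\crl\pi_e^1\phi)_C^2\lesssim\frac{M^4}{h\Lambda}\,\|\crl\pi_e^1\phi\|_*^2,
\]
where $\xi$ runs through the wall nodes $\xi_{ijl}$ with $M\le i\le N-M$.
\end{lemma}
\begin{proof}
Fix $j$ and $l$, and write
\[
\phi_i:=\phi(\xi_{ijl}),\qquad s_i:=e\cdot(\xi_{i+1,j,l}-\xi_{ijl}),\qquad\tau_i:=(\phi_{i+1}-\phi_i)/s_i.
\]
The sequence $s_i=h(e_1\pm2\epsilon e_2)$ has period two, and $|s_i|\eqsim h$. By \eqref{eq:transfer}, the circulation of $\pi_e^1\phi$ around $C_{ijl}$ is, up to sign,
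\begin{align*}
\gamma_i&=\tfrac12\big[(\phi_{i-1}+\phi_i)s_{i-1}+(\phi_i+\phi_{i+1})s_i-(\phi_{i-1}+\phi_{i+1})(s_{i-1}+s_i)\big]\\
&=\tfrac12s_{i-1}s_i(\tau_{i-1}-\tau_i).
\end{align*}
Since $M$ is even,
\[
|\phi_{i+M}-2\phi_i+\phi_{i-M}|=\Big|\sum_{r=i}^{i+M-1}s_r(\tau_r-\tau_{r-M})\Big|\lesssim\frac Mh\sum_{|r-i|<M}|\gamma_r|.
\]
We square, apply the Cauchy--Schwarz inequality, and sum over $i,j,l$ to obtain the first inequality. The second is \eqref{eq:normfacet}.
\end{proof}

\subsection{An unresolved residual}

For $f\in(V_h^k)'$, let $\|f\|_{A^{-1}}$ and $\|f\|_{(i)}$ be the suprema of $f(v)$ over $\|v\|_A\le1$, with $v$ in $V_h^k$ and in $V_i^k$, respectively.

\begin{theorem}[Unresolved residual]\label{thm:residual}
Consider $\bad$ with patches of size $\rho$, and let $k\in\{1,2\}$. There is a constant $c_0>0$ with the following property. If $\epsilon\le c_0$ and $M$ is an even integer with $\rho/c_0\le M\le1/(10h)$, then there is a nonzero $f\in(V_h^k)'$ that vanishes on $dV_h^{k-1}$ and satisfies
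\begin{subequations}
\begin{align}
\sum_i\|f\|_{(i)}^2&\lesssim\frac{\rho^2}{M^2}\,\|f\|_{A^{-1}}^2,\label{eq:resloc}\\
|f(\pi_e^k\phi)|^2&\lesssim\frac{M^2}\Lambda\,\|f\|_{A^{-1}}^2\,\|\crl\pi_e^1\phi\|_*^2\label{eq:resnod}
\end{align}
\end{subequations}
for all $\phi\in V_h^0$ and all unit vectors $e$ with $|e_1|\ge1/2$.
\end{theorem}
\begin{proof}
Fix once and for all a nonzero $\beta\in C_c^\infty((-\frac12,\frac12)^3)$. With $H=Mh\le1/10$, let
\[
G_0(x):=\beta(x_\Omega/H),\qquad G:=\delta_H^2G_0,\qquad U(x):=\int_0^{x_1}G(s,x_2,x_3)\,ds.
\]
The integral of $G$ along each line in the $x_1$-direction vanishes. Hence $G$ and $U$ are both supported in the cube of side $3H$ centered at $c_\Omega$, and
\[
|G|+H|\grad G|+H^{-1}|U|+|\grad U|\lesssim1.
\]

For $k=1$, let $\mcS$ be the set of wall facets, with normals oriented so that $n_2>0$. For $k=2$, let $\mcS$ be the set of bricks. For $w\in V_h^{k+1}$ and $S\in\mcS$, let $w_S$ be the flux of $w$ through $S$ or its integral over $S$, respectively. Then $|S|\eqsim h^{k+1}$ and
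\begin{align}\label{eq:Ssum}
\sum_{S\in\mcS}(dv)_S^2\lesssim h^{2k-1}\|v\|_A^2,\qquad v\in V_h^k.
\end{align}
This is \eqref{eq:normfacet} for $k=1$ and the Cauchy--Schwarz inequality for $k=2$. We define
\[
f(v):=\sum_{S\in\mcS}G(c_S)(dv)_S,\qquad Z:=h^{2k-1}M^3.
\]
Clearly $f$ vanishes on $dV_h^{k-1}$. The theorem follows from three estimates.

(1) \emph{The size of $f$.} Let $v:=\Pi_h^1(0,0,-U)$ if $k=1$, and $v:=\Pi_h^2(U,0,0)$ if $k=2$. This function is supported in $O(M^3)$ elements. Its degrees of freedom satisfy $|v_\sigma|\lesssim H|\sigma|$, and those of $dv$ satisfy $|(dv)_\sigma|\lesssim|\sigma|$ by Stokes' theorem. For $k=1$, we have $v_E=0$ on horizontal edges. Lemma~\ref{lem:norms} therefore gives $\|v\|_A^2\lesssim H^3$.

We have $\crl(0,0,-U)=(-\partial_2U,G,0)$ and $\dive(U,0,0)=G$, and the wall normals equal $(0,1,0)+O(\epsilon)$. Thus
\[
(dv)_S=|S|\big(G(c_S)+O(\epsilon+M^{-1})\big).
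\]
Since $|G|\gtrsim1$ on a ball of radius $\eqsim H$, we obtain $f(v)\gtrsim h^{k+1}M^3$ for small $c_0$. Consequently,
\begin{align}\label{eq:fsize}
\|f\|_{A^{-1}}^2\gtrsim h^{2k+2}M^6/H^3=Z.
\end{align}

(2) \emph{The patches.} It suffices to consider patches with $f|_{V_i^k}\ne0$. Such a patch lies within $O(\rho h)$ of the support of $G$, and $\rho h\le c_0H$. For small $c_0$, it is therefore at distance at least $1/4$ from $\partial\Omega$.

Let $\mcS_i$ consist of those $S\in\mcS$ whose boundary contains a $k$-dimensional mesh entity lying in $\omega_i$. For $v\in V_i^k$, we have $(dv)_S=0$ outside $\mcS_i$, and $\sum_S(dv)_S=0$. The last identity is Stokes' theorem on each wall for $k=1$, and the divergence theorem on $\Omega$ for $k=2$. For any point $y_i\in\omega_i$, \eqref{eq:Ssum} gives
\[
|f(v)|^2=\Big|\sum_{S\in\mcS_i}\big(G(c_S)-G(y_i)\big)(dv)_S\Big|^2\lesssim\frac{\rho^2}{M^2}\,(\#\mcS_i)\,h^{2k-1}\|v\|_A^2.
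\]
Each $S$ belongs to boundedly many $\mcS_i$, and all those under consideration lie within $O(H)$ of $c_\Omega$. Thus $\sum_i\#\mcS_i\lesssim M^3$ and $\sum_i\|f\|_{(i)}^2\lesssim Z\rho^2/M^2$. With \eqref{eq:fsize}, this proves \eqref{eq:resloc}.

(3) \emph{The nodal space.} Define $f_0$ as $f$, with $G_0$ in place of $G$, and write $f_0(v)=\sum_\sigma a_\sigma v_\sigma$. Only $O(M^3)$ entities $\sigma$ contribute. Each lies on the boundaries of exactly two members of $\mcS$, with opposite orientations. Hence $a_\sigma$ is a difference of two values of $G_0$ at distance $O(h)$, and $|a_\sigma|\lesssim1/M$. All vertices of these entities are wall nodes. By \eqref{eq:transfer},
\[
f_0(\pi_e^k\phi)=\sum_\xi b_\xi\,\phi(\xi),\qquad|b_\xi|\lesssim h^k/M,
\]
where the sum is over the $O(M^3)$ wall nodes within $O(h)$ of the support of $G_0$.

Since $M$ is even, translation by $(H,0,0)$ preserves the mesh away from $\partial\Omega$. It follows that
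\[
f(\pi_e^k\phi)=\sum_\xi b_\xi\,\delta_H^2\phi(\xi).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:lock} give
\[
|f(\pi_e^k\phi)|^2\lesssim h^{2k}M\cdot\frac{M^4}{h\Lambda}\|\crl\pi_e^1\phi\|_*^2=Z\,\frac{M^2}\Lambda\|\crl\pi_e^1\phi\|_*^2.
\]
With \eqref{eq:fsize}, this proves \eqref{eq:resnod}.
\end{proof}

\section{Regular decomposition with thin facets}\label{sec:decomp}

We now consider the stabilized case on any mesh satisfying Assumption~\ref{ass:mesh}. As in \cite{HX,BN}, we start from an $H^1$ potential. We construct it without using the shapes of the facets, and we smooth it on a scale larger than $h$ before passing to the nodal space.

Let $1\le\rho\le1/h$. Let $\{\chi_i\}$ be a smooth partition of unity subordinate to the cubes of side $2\rho h$ centered at the points of $\rho h\mathbb Z^3$, with $0\le\chi_i\le1$ and $|\grad\chi_i|\lesssim(\rho h)^{-1}$. Let $\omega_i$ be the union of the elements that meet the support of $\chi_i$. These are patches of size $\rho$.

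For a Lipschitz field $\psi$, set $\lip\psi^2:=h^3\sum_K\|\psi\|_{W^{1,\infty}(K)}^2$. The degrees of freedom of $\Pi_h^k\psi$ and $d\Pi_h^k\psi$ on an entity $\sigma\subset K$ are $O(|\sigma|\,\|\psi\|_{W^{1,\infty}(K)})$, by Stokes' theorem. Thus
\begin{align}\label{eq:lip}
\|\psi\|_1+\|\Pi_h^k\psi\|_A\lesssim\lip\psi,\qquad k=1,2.
\end{align}

\subsection{Regular potentials}

\begin{lemma}[Potentials and their localization]\label{lem:regular}
Let $k\in\{1,2\}$ and $v\in V_h^k$. There exist $\psi\in[H^1(\Omega)]^3$, with $\psi\in X$ if $k=1$, and $p\in V_h^{k-1}$ such that
\begin{align}\label{eq:regular}
v=\Pi_h^k\psi+dp,\qquad\|\psi\|_1\lesssim\|dv\|_h,\qquad\|dp\|_h\lesssim\|v\|_A.
\end{align}
Moreover, for every Lipschitz field $\tilde\psi$, the functions $z_i:=\Pi_h^k(\chi_i(\psi-\tilde\psi))\in V_i^k$ satisfy
\begin{align}\label{eq:localize}
\sum_i\|z_i\|_A^2\lesssim(\rho h)^{-2}\|\psi-\tilde\psi\|^2+\lip{\tilde\psi}^2+\|dv\|_h^2.
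\end{align}
\end{lemma}
\begin{proof}
By exactness of the discrete complex, \eqref{eq:regular} follows once we find $\psi$ with
\begin{align}\label{eq:goal}
d\Pi_h^k\psi=dv,\qquad\|\psi\|_1+\|\Pi_h^k\psi\|_h\lesssim\|dv\|_h.
\end{align}
We write $\zeta:=\psi-\tilde\psi$, and note that each element meets boundedly many of the supports of the $\chi_i$. We distinguish two cases.

\smallskip\noindent$\bullet$ ($k=2$)
Choose $\psi$ with $\dive\psi=dv$ and $\|\psi\|_1\lesssim\|dv\|$, for example the gradient of a Newton potential. For any $H^1$ field $\varphi$, the function $d\Pi_h^2\varphi$ is the elementwise mean of $\dive\varphi$. With \eqref{eq:trace}, we get
\[
\|\Pi_h^2\varphi\|_{h,K}+\|d\Pi_h^2\varphi\|_K\lesssim\|\varphi\|_{1,K}.
\]
Taking $\varphi=\psi$ gives \eqref{eq:goal}, and taking $\varphi=\chi_i\zeta$ gives \eqref{eq:localize}.

\smallskip\noindent$\bullet$ ($k=1$)
On $\partial K$, let $g:=\crl v\cdot n$, with $n$ the outward normal. Since $g$ has zero mean, \eqref{eq:trace32} gives
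\[
\Big|\int_{\partial K}gq\Big|\lesssim\|g\|_{\partial K}\|\grad q\|_{L^{3/2}(K)},\qquad q\in W^{1,3/2}(K).
\]
By the Hahn--Banach theorem, there is $w\in[L^3(K)]^3$ such that, for all these $q$,
\begin{align}\label{eq:lift}
\int_Kw\cdot\grad q=\int_{\partial K}gq,\qquad\|w\|_K\lesssim h^{1/2}\|w\|_{L^3(K)}\lesssim\|dv\|_{h,K}.
\end{align}
The boundary terms cancel between neighbors, so the assembled field $w$ is divergence-free in $\Omega$. Lemma~\ref{lem:potential} provides $\psi\in X$ with $\crl\psi=w$ and $\|\psi\|_1\lesssim\|dv\|_h$. Lemma~\ref{lem:edge} and \eqref{eq:lift} then give $\|\Pi_h^1\psi\|_h\lesssim\|dv\|_h$.

We claim that, for every smooth $\chi$ and every facet $F\subset K$ with the outward orientation,
\begin{align}\label{eq:stokes}
\big(d\Pi_h^1(\chi\psi)\big)_F=\int_F\chi g+(\grad\chi\times\psi)\cdot n.
\end{align}
The indicator function of $F$ belongs to $W^{1/3,3/2}(\partial K)$, so it is the trace of some $q_F\in W^{1,3/2}(K)$. No bound on $q_F$ is needed. The identity
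\[
(d\Pi_h^1\varphi)_F=\int_K\crl\varphi\cdot\grad q_F
\]
holds for smooth $\varphi$, and hence for all $\varphi\in X$ by density. We take $\varphi=\chi\psi$, whose curl is $\chi w+\grad\chi\times\psi$. Equation \eqref{eq:lift} with $q=\chi q_F$ and Green's formula give
\begin{align*}
\int_K\chi w\cdot\grad q_F&=\int_F\chi g-\int_Kq_F\,w\cdot\grad\chi,\\
\int_K(\grad\chi\times\psi)\cdot\grad q_F&=\int_F(\grad\chi\times\psi)\cdot n+\int_Kq_F\,w\cdot\grad\chi.
\end{align*}
Their sum is \eqref{eq:stokes}. The choice $\chi=1$ completes the proof of \eqref{eq:goal}.

Next, \eqref{eq:stokes} and Stokes' theorem for the Lipschitz field $\chi_i\tilde\psi$ yield
\[
(dz_i)_F=\int_F\chi_i(g-\rot_F\tilde\psi)+(\grad\chi_i\times\zeta)\cdot n.
\]
The Cauchy--Schwarz inequality on $F$ cancels the weight $1/|F|$ in the norm. With \eqref{eq:trace}, we obtain
\[
\|dz_i\|_{h,K}\lesssim\|dv\|_{h,K}+h^{3/2}\|\tilde\psi\|_{W^{1,\infty}(K)}+(\rho h)^{-1}\big(\|\zeta\|_K+h|\zeta|_{1,K}\big).
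\]
Finally, Lemma~\ref{lem:edge}, \eqref{eq:trace} and \eqref{eq:lift} give
\begin{align*}
\|z_i\|_{h,K}&\lesssim\|\zeta\|_K+h|\zeta|_{1,K}+h^{1/2}\|\zeta\|_{L^3(K)}+h^{3/2}\|\crl\zeta\|_{L^3(K)}\\
&\lesssim\|\zeta\|_K+h|\zeta|_{1,K}+h\|dv\|_{h,K}+h^{5/2}\|\tilde\psi\|_{W^{1,\infty}(K)}.
\end{align*}
We sum the squares and use $|\zeta|_1\lesssim\|dv\|_h+\lip{\tilde\psi}$ to arrive at \eqref{eq:localize}.
\end{proof}

\subsection{A nodal inner product}

Define the symmetric positive definite operator $L:V_h^0\to(V_h^0)'$ by
\begin{align}\label{eq:L}
\langle L\phi,\phi\rangle=\|\phi\|_L^2:=h^3\sum_{\text{nodes }x}\phi(x)^2+\|\grad\phi\|_h^2+\sum_e\|\crl\pi_e^1\phi\|_h^2,
\end{align}
with $e$ in an orthonormal basis. The last term equals $h\sum_K\sum_{F\subset K}|F|^{-1}|\int_F\grad_F\phi|^2$. All terms can be assembled elementwise from nodal values. On $[V_h^0]^3$, we apply $\|\cdot\|_L$ componentwise.

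\begin{lemma}[Continuity of the transfer operators]\label{lem:cont}
For $k\in\{1,2\}$ and unit vectors $e$, we have $\|\pi_e^k\phi\|_A\lesssim\|\phi\|_L$.
\end{lemma}
\begin{proof}
By \eqref{eq:transfer}, the first term in \eqref{eq:L} bounds $\|\pi_e^k\phi\|_h^2$. For $k=1$, the third term bounds the curl. For $k=2$, the divergence on $K$ is unchanged if we subtract from $\phi$ its value at a vertex of $K$. Therefore $|(d\pi_e^2\phi)_K|\lesssim h^2\sum_{E\subset K}|(\grad\phi)_E|$, which gives $\|d\pi_e^2\phi\|_K\lesssim\|\grad\phi\|_{h,K}$.
\end{proof}

\subsection{The decomposition}

\begin{theorem}[Regular decomposition with thin facets]\label{thm:decomp}
Let $k\in\{1,2\}$ and $v\in V_h^k$. There exist $v_i\in V_i^k$, $\psi_h\in[V_h^0]^3$ and $p\in V_h^{k-1}$ such that
\[
v=\sum_iv_i+\Pi_h^k\psi_h+dp
\]
and
\[
\sum_i\|v_i\|_A^2+\|\psi_h\|_L^2\lesssim\Theta(\alpha)\,\|dv\|_h^2,\qquad\|dp\|_h\lesssim\|v\|_A.
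\]
\end{theorem}
\begin{proof}
Take $\psi$ and $p$ from Lemma~\ref{lem:regular}, and let $H:=h(\rho^2\alpha)^{1/4}\ge h$. If $H>1$, then $\Theta(\alpha)=1+(\rho h)^{-2}$. The claim then follows from \eqref{eq:localize} with $\tilde\psi=\psi_h=0$.

Suppose that $H\le1$. Extend $\psi$ boundedly to $[H^1(\RR^3)]^3$, and let $\tilde\psi$ be its mollification at scale $H$. Then
\begin{align}\label{eq:mollify}
H^{-1}\|\psi-\tilde\psi\|+\lip{\tilde\psi}+H\lip{\nabla\tilde\psi}\lesssim\|\psi\|_1\lesssim\|dv\|_h.
\end{align}
The bound on the first term is standard. For the others, let $K_H$ be the $H$-neighborhood of $K$. The Cauchy--Schwarz inequality gives
\[
\|\tilde\psi\|_{W^{1,\infty}(K)}+H|\tilde\psi|_{W^{2,\infty}(K)}\lesssim H^{-3/2}\|\psi\|_{1,K_H},
\]
and each point lies in $O(H^3/h^3)$ of the sets $K_H$.

Let $\psi_h\in[V_h^0]^3$ be the nodal interpolant of $\tilde\psi$, and let $r:=\Pi_h^k(\tilde\psi-\psi_h)$. The means in \eqref{eq:transfer} are convex combinations of nodal values and are exact for affine functions. Hence
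\[
|r_\sigma|\lesssim|\sigma|\,h^2\,|\tilde\psi|_{W^{2,\infty}(K)},\qquad\sigma\subset K.
\]
Assign each $\sigma$ to one patch containing it. This splits $r=\sum_ir_i$ with $r_i\in V_i^k$. On each element, boundedly many $r_i$ are nonzero. Since $1/|F|\le\alpha/h^2$, each has local energy $\lesssim\alpha h^5|\tilde\psi|_{W^{2,\infty}(K)}^2$. By \eqref{eq:mollify},
\begin{align}\label{eq:r}
\|r\|_A^2+\sum_i\|r_i\|_A^2\lesssim\alpha h^2\lip{\nabla\tilde\psi}^2\lesssim\frac{\alpha h^2}{H^2}\|dv\|_h^2.
\end{align}

Let $\tilde\phi$ and $\phi_h$ be corresponding components of $\tilde\psi$ and $\psi_h$. The first two terms of $\|\phi_h\|_L^2$ are $\lesssim\lip{\tilde\psi}^2$. For the third, we write
\[
\pi_e^1\phi_h=\Pi_h^1(\tilde\phi e)-\Pi_h^1\big((\tilde\phi-\phi_h)e\big).
\]
We apply \eqref{eq:lip} to the first summand, and the argument for \eqref{eq:r}, with $k=1$, to the second. This gives $\|\psi_h\|_L^2\lesssim(1+\alpha h^2/H^2)\|dv\|_h^2$.

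Now set $v_i:=z_i+r_i$, so that $\sum_iv_i=\Pi_h^k(\psi-\psi_h)$. Collecting \eqref{eq:localize}, \eqref{eq:mollify} and \eqref{eq:r}, we find
\[
\sum_i\|v_i\|_A^2+\|\psi_h\|_L^2\lesssim\Big(1+\frac{H^2}{\rho^2h^2}+\frac{\alpha h^2}{H^2}\Big)\|dv\|_h^2.
\]
Both fractions equal $\sqrt\alpha/\rho$, and this is at most $(\rho h)^{-2}$ because $H\le1$.
\end{proof}

\section{Auxiliary space preconditioning}\label{sec:aux}

We now turn Theorems~\ref{thm:residual} and~\ref{thm:decomp} into bounds on the condition number.

\subsection{Abstract framework}

Let $B=\sum_j\pi_jA_j^{-1}\pi_j^*$ be positive definite, where each $A_j$ defines an inner product on an auxiliary space. The auxiliary space lemma \cite{Xu,HX}, in its standard form as an identity, states that
\begin{align}\label{eq:asl}
\langle B^{-1}v,v\rangle=\min\Big\{\sum_j\|w_j\|_{A_j}^2:\ v=\sum_j\pi_jw_j\Big\}.
\end{align}
This gives the upper bounds. For the lower bound, the next lemma eliminates the unknown solvers.

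\begin{lemma}[Elimination of a solver]\label{lem:abstract}
Let $W$ be a finite-dimensional space, $\pi:W\to V_h^k$ linear, and $P:W'\to W$ symmetric positive semidefinite with $\pi P\pi^*\le\lambda A^{-1}$. If $g\in W'$ satisfies $|g(w)|^2\le c\|\pi w\|_A^2$ for all $w$ in the range of $P$, then $\langle g,Pg\rangle\le c\lambda$.
\end{lemma}
\begin{proof}
Let $w:=Pg$ and $g':=\pi^*A\pi w$. The hypothesis on $P$ gives $\langle g',Pg'\rangle\le\lambda\|\pi w\|_A^2$. By the Cauchy--Schwarz inequality for $P$,
\[
\|\pi w\|_A^2=\langle g',Pg\rangle\le\lambda^{1/2}\|\pi w\|_A\langle g,Pg\rangle^{1/2}.
\]
Hence $\langle g,Pg\rangle^2=|g(w)|^2\le c\|\pi w\|_A^2\le c\lambda\langle g,Pg\rangle$.
\end{proof}

\subsection{The main results}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\in\{1,2\}$ and $1\le\rho\le1/h$. On the mesh $\bad$, every nodal preconditioner $B$ of size $\rho$ satisfies
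\[
\kappa(BA)\gtrsim\Theta(\Lambda)=1+\min\left\{\frac{\sqrt\Lambda}\rho,\ \frac1{(\rho h)^2}\right\},
\]
where $\Lambda=\alpha$ in the stabilized case and $\Lambda=\log\alpha$ in the exact case.
\end{theorem}
\begin{proof}
Since $\kappa\ge1$, we may assume that $\Theta(\Lambda)$ exceeds a large constant. Let $M$ be the largest even integer with
\[
M\le\min\{(\rho^2\Lambda)^{1/4},\ 1/(10h)\}.
\]
Then $M^2/\rho^2\eqsim\Theta(\Lambda)$. Both $M/\rho$ and $\Lambda$ are large, so Theorem~\ref{thm:residual} provides a functional $f$.

Let $\lambda:=\lambda_{\max}(BA)$. Each summand of $B$ is positive semidefinite and is therefore at most $\lambda A^{-1}$. We estimate the contributions to $\langle f,Bf\rangle$ in turn.
\begin{enumerate}
\item The last term in \eqref{eq:B} contributes nothing, since $f$ vanishes on $dV_h^{k-1}$.
\item Lemma~\ref{lem:abstract} with $\pi=I$, $P=R_i^k$ and $g=f$ gives $\langle f,R_i^kf\rangle\le\lambda\|f\|_{(i)}^2$. These terms are summed by \eqref{eq:resloc}.
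\item To represent $Q^1$ and $Q^2$, choose an orthonormal basis whose three vectors all have first component $1/\sqrt3$. For each basis vector $e$, let
\[
\pi:=\pi_e^1\quad(k=1),\qquad\pi:=\crl\pi_e^1\quad(k=2).
\]
In both cases, $\pi T\pi^*$ is a summand of $B$, and $\|\crl\pi_e^1\phi\|_*\le\|\pi\phi\|_A$. By \eqref{eq:resnod}, Lemma~\ref{lem:abstract} applies with $P=T$ and $g=(\pi_e^k)^*f$. It gives $\langle f,Q^kf\rangle\lesssim\lambda M^2\Lambda^{-1}\|f\|_{A^{-1}}^2$.
\end{enumerate}
Altogether,
\[
\lambda_{\min}(BA)\,\|f\|_{A^{-1}}^2\le\langle f,Bf\rangle\lesssim\lambda\Big(\frac{\rho^2}{M^2}+\frac{M^2}\Lambda\Big)\|f\|_{A^{-1}}^2.
\]
Since $M^4\le\rho^2\Lambda$, the first fraction dominates, and $\kappa(BA)\gtrsim M^2/\rho^2$.
\end{proof}

The proof does not require the same $T$ for the three vectors of the chosen basis. In coordinates aligned with that basis, the bound therefore also holds with a different scalar solver for each component.

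\begin{theorem}[Matching upper bound]\label{thm:upper}
Consider the stabilized case on a mesh satisfying Assumption~\ref{ass:mesh}, with $k\in\{1,2\}$ and $1\le\rho\le1/h$. Let $R^1$ and $R^2$ be the sums of the exact solvers on the patches of Section~\ref{sec:decomp}. Let $T=L^{-1}$, and let $T_0$ be the exact solver for $\|\grad\cdot\|_h^2$ on a complement of the constants. Then \eqref{eq:B} satisfies
\[
\kappa(BA)\lesssim\Theta(\alpha).
\]
\end{theorem}
\begin{proof}
We verify continuity and stability in \eqref{eq:asl}.
\begin{enumerate}
\item Boundedly many patch spaces are nonzero on each element, so $\|\sum_iv_i\|_A^2\lesssim\sum_i\|v_i\|_A^2$. The nodal transfer operators are bounded by Lemma~\ref{lem:cont}, and $\|dp\|_A=\|dp\|_h$. Hence $\lambda_{\max}(BA)\lesssim1$.
\item For $k=1$, Theorem~\ref{thm:decomp} is an admissible decomposition in \eqref{eq:asl}, of cost $\lesssim\Theta(\alpha)\|v\|_A^2$. For $k=2$, we apply that theorem once more, to $p\in V_h^1$. We obtain $dp=d(\sum_ip_i+\Pi_h^1\varphi_h)$ with
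\[
\sum_i\|p_i\|_A^2+\|\varphi_h\|_L^2\lesssim\Theta(\alpha)\|dp\|_h^2\lesssim\Theta(\alpha)\|v\|_A^2.
\]
The factor $\Theta(\alpha)$ occurs only once, because the bound on $dp$ is uniform. In both cases, $\lambda_{\min}(BA)\gtrsim1/\Theta(\alpha)$.\qedhere
\end{enumerate}
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that \eqref{eq:Theta} is the optimal worst-case order in $\alpha$, $h$ and $\rho$ simultaneously. On $\bad$, a bounded condition number in the stabilized case requires patches of diameter $\gtrsim\min\{h\sqrt\alpha,1\}$.

\subsection{A robust variant}

Auxiliary spaces on a separate grid go back to \cite{Xu}, and to \cite{HWZ,KPV} for edge elements. Lemma~\ref{lem:regular} shows that this device is insensitive to thin facets. Let $Y_h$ be the continuous, piecewise trilinear vector fields on a uniform Cartesian grid of $\Omega$ with spacing $\eqsim h$. Let $A_Y$ represent the $H^1$ inner product on $Y_h$. The transfer operator $\Pi_h^k:Y_h\to V_h^k$ is evaluated with exact edge and facet integrals.

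\begin{theorem}[Cartesian auxiliary space]\label{thm:robust}
In Theorem~\ref{thm:upper}, take $\rho=1$ and replace $Q^j$ by $\Pi_h^jA_Y^{-1}(\Pi_h^j)^*$ for $j=1,2$. Then $\kappa(BA)\lesssim1$, uniformly in $\alpha$ and $h$.
\end{theorem}
\begin{proof}
Inverse estimates on the Cartesian grid give $\lip{\tilde\psi}\lesssim\|\tilde\psi\|_1$ for $\tilde\psi\in Y_h$. The transfer operators are thus bounded by \eqref{eq:lip}. In Lemma~\ref{lem:regular}, let $\tilde\psi\in Y_h$ be the Cl\'ement interpolant of $\psi$, for which $h^{-1}\|\psi-\tilde\psi\|+\|\tilde\psi\|_1\lesssim\|\psi\|_1$. Then
\[
v=\sum_iz_i+\Pi_h^k\tilde\psi+dp,\qquad\sum_i\|z_i\|_A^2+\|\tilde\psi\|_1^2\lesssim\|dv\|_h^2.
\]
We conclude as in Theorem~\ref{thm:upper}, with $1$ in place of $\Theta(\alpha)$.
\end{proof}

\subsection{Facet elements in two dimensions}

The facets of $\bad$ in the plane $x_3=0$ form a mesh of the unit square by rectangles, trapezoids and caps, as in Figure~\ref{fig:mesh}. All its edges have length $\eqsim h$, and its largest element aspect ratio is $\eqsim\alpha=1/(2\epsilon)$. Let $A$ represent the exact $H^{\dive}$ inner product on the planar facet space of \cite{BN}. On triangles and rectangles, this is the lowest order Raviart--Thomas space. Nodal preconditioners are defined by the first line of \eqref{eq:B}, with two vector components and the rotated gradient in place of $\grad$.

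\begin{theorem}[Planar lower bound]\label{thm:2D}
On this mesh, every nodal preconditioner of size $\rho$ satisfies $\kappa(BA)\gtrsim\Theta(\alpha)$.
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{thm:residual} without the variable $x_3$. Let $\mcS$ be the set of bases of the bricks, let $f(v):=\sum_SG(c_S)\int_S\dive v$, and let $Z:=h^2M^2$. Estimate \eqref{eq:Ssum} holds with the factor $h^2$.
\begin{enumerate}
\item Let $v$ be the interpolant of $(U,0)$. Each edge of a cap has extent at most $2\epsilon h$ in $x_2$, so its flux is $O(\epsilon hH)$. The Raviart--Thomas basis functions of a cap are $O(1/(\epsilon h))$. Thus $|v|\lesssim H$ on the caps, and the same holds on the rectangles. Since $\|\dive v\|\le\|G\|\lesssim H$, we get $\|v\|_A^2\lesssim H^2$. As before, $f(v)\gtrsim H^2$, and so $\|f\|_{A^{-1}}^2\gtrsim Z$.
\item The patch estimate is unchanged, except that $\sum_i\#\mcS_i\lesssim M^2$. It gives $\sum_i\|f\|_{(i)}^2\lesssim Z\rho^2/M^2$.
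\item Let $e=(1,\pm1)/\sqrt2$. The flux of $\pi_e^1\phi$ out of a cap is, up to sign, the number $\gamma_i$ in the proof of Lemma~\ref{lem:lock}, computed for $e^\perp$. Since caps have area $h^2/\alpha$, that proof yields
\[
\sum_\xi|\delta_H^2\phi(\xi)|^2\lesssim M^4\alpha^{-1}\|\dive\pi_e^1\phi\|^2.
\]
There are now $O(M^2)$ coefficients $b_\xi=O(h/M)$. Hence $|f(\pi_e^1\phi)|^2\lesssim ZM^2\alpha^{-1}\|\pi_e^1\phi\|_A^2$.
\end{enumerate}
The proof of Theorem~\ref{thm:lower} now applies with $\Lambda=\alpha$.
\end{proof}

This does not conflict with the experiments in \cite{BN}, which use a different family of meshes, obtained by cutting a background grid along one line.

\subsection{Multiplicative variants}

Successive application of bounded corrections does not give a uniform contraction either. In the setting of Theorem~\ref{thm:lower}, write $B=\sum_jP_j$ with positive semidefinite $P_j$, and suppose that $\lambda_{\max}(BA)\lesssim1$. Let $v$ be an eigenvector for $\lambda_{\min}(BA)\lesssim1/\Theta(\Lambda)$. Then
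\[
\|P_jAv\|_A^2\le\lambda_{\max}(BA)\,\langle Av,P_jAv\rangle\lesssim\Theta(\Lambda)^{-1}\|v\|_A^2.
\]
Let $\mathcal E$ be a product of boundedly many factors $I-P_jA$. Telescoping gives $\|v-\mathcal Ev\|_A\lesssim\Theta(\Lambda)^{-1/2}\|v\|_A$, and therefore $\|\mathcal E\|_A\ge1-O(\Theta(\Lambda)^{-1/2})$.

\section{Conclusion}\label{sec:conclusion}

The assumption on facet areas in \cite{BN} cannot be dropped, even if every other mesh assumption is kept and the local smoother and scalar nodal solver are chosen freely. For the stabilized inner products, the best worst-case condition number within Definition~\ref{def:class} is of order $1+\min\{\sqrt\alpha/\rho,(\rho h)^{-2}\}$. A Cartesian auxiliary space removes this loss.

Three questions remain open. First, for the exact inner products in three dimensions we have proved only the lower bound. Second, the lower bound does not cover nodal solvers that couple the vector components, or facet preconditioners with unrelated nodal solvers in $Q^1$ and $Q^2$. Third, our example relies on long bands of caps, and it would be useful to know which arrangements of thin facets are harmless.

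\end{document}
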